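\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\LARGE \bf The critical path-loss exponent for string stability of a vehicle chain with a shared noisy radio channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a noisy radio channel can make a chain of acceleration-controlled vehicles string stable at constant spacing, if each vehicle only samples the distance to its predecessor. For identical sampled controllers, even perfect communication with a fixed number of neighbors is known to be insufficient. We let all vehicles share one scalar channel with bounded transmit amplitude, Gaussian receiver noise, no time of flight, and received power decaying like distance$^{-\alpha}$, $\alpha>1$. String stability here means that bounded disturbances on all vehicles produce mean-square spacing errors bounded independently of the chain length. We allow all causal controllers and codes, including nonlinear and vehicle-dependent ones with a common clock and random seed. We prove that string stability is achievable if and only if $\alpha<7/2$ when signals add in phase, and if and only if $\alpha<5/2$ under independent fast Gaussian fading known at the receivers. From these thresholds on, we find the exact exponent with which the optimal error grows.
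\end{abstract}

\section{Introduction}\label{sec:intro}

Automatic control can let vehicles travel close together, provided that their spacing errors stay small however many of them join the chain. This property is called \emph{string stability} \cite{SH}. It is hard to obtain when the vehicles are controlled in acceleration, must keep a constant spacing, and measure only relative distances. Identical linear controllers reacting to the predecessor amplify some disturbances exponentially along the chain \cite{SPH}. Related obstructions hold for large classes of linear controllers with limited communication range \cite{YDR,MB}.

The usual remedy is a time headway, which requires absolute velocity and enlarges the spacing with speed \cite{KM}. Farnam and Sarlette \cite{FS1} have asked whether communication could replace absolute velocity, and have answered negatively for several classes of linear links between consecutive vehicles. In \cite{FS2} they prove impossibility for all identical sampled controllers, linear or not, with perfect links to a fixed number of neighbors. The outlook of \cite{FS1} points to what these results leave open. Would a medium shared by all vehicles change the conclusion, and what should be sent over it when only local distances are measured?

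The aim of the present paper is to answer this for a standard model of a shared radio channel, of the type used in network information theory \cite{XK,OLT}. Every vehicle hears the sum of all transmissions, each attenuated by a power of the distance, plus Gaussian noise. Nothing in the channel improves as the chain grows, and any single distant vehicle is heard far below the noise level. We show that string stability, in a bounded-input and mean-square-output sense, is nevertheless achievable exactly when the path-loss exponent $\alpha>1$ lies below a critical value. This value is $7/2$ for signals adding in phase and $5/2$ for fast fading known at the receivers. It does not depend on the signal-to-noise ratio. The positive part uses a nonlinear, vehicle-dependent design and tolerates random sensor errors and uncertain channel gains. The negative part covers all sampled causal controllers, even with perfect local links added. Precise statements follow in Section~\ref{sec:results}.

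Earlier work on platoons with noisy or wireless links mostly analyzes given control structures; see e.g.~\cite{VGPM} for additive noise with time headway, and \cite{Lee} for a consensus scheme that exploits the superposition of radio signals. Our tools come from other fields. The communication protocol adapts the hierarchical cooperation of \cite{OLT}. Cooperative beamforming was used to reduce delay in \cite{JS}, and a similar recursion gives the fast state transfer of \cite{Tran} in quantum systems with power-law interactions, where \cite{CL} provides a matching speed limit on a line. Our speed limit builds on the information percolation method of \cite{ES,PW}. To our knowledge, no critical path-loss exponent for string stability has been identified before.

\section{Problem Setting}\label{sec:setting}

\subsection{Open-loop model and control objective}

Let $x_i$ be the deviation of vehicle $i=0,1,\dots,N$ from its nominal trajectory. All signals vanish for $t<0$, and for $t\ge0$
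\begin{equation}\label{eq:model}
\ddot x_i=u_i+d_i\,,\qquad x_i(0)=\dot x_i(0)=0\,,\qquad e_i=x_{i-1}-x_i\quad(i\ge1)\,.
\end{equation}
The leader is not controlled, $u_0=0$, and the spacing errors $e_i$ contain no time headway. A disturbance $d$ is \emph{admissible} if it is deterministic and measurable, with $|d_i(t)|\le1$ for all $t$ and all $i$, leader included. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$ for a random variable $Y$.

\head{Definition 1 [mean-square string stability]:} \emph{The worst-case error of a controller for \eqref{eq:model} is}
$$\gamma_N=\sup_{d\ \mathrm{admissible}}\;\;\max_{1\le i\le N}\;\sup_{t\ge0}\;\|e_i(t)\|_2\,.$$
\emph{We denote by $\Gamma_N$ the infimum of $\gamma_N$ over the controllers of Section~\ref{ssec:constraints}. String stability is achievable if $\sup_N\Gamma_N<\infty$.}
\medskip

Without randomness this is the bounded-input bounded-output criterion of \cite[Def.~4]{FS2}. We use it rather than the $L_2$ criteria of \cite{FS1} because the receiver noise is persistent and has infinite energy.

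\subsection{Constraints on controller design}\label{ssec:constraints}

The sampling period is $1$, independently of $N$. At each integer time $t\ge1$, vehicle $i\ge1$ reads $e_i(t)+\zeta_i(t)$. The sensor errors $\zeta_i(t)$ are independent, centered, and bounded in modulus by a constant $\bar\zeta\ge0$.

During the \emph{slot} $[t,t+1)$, vehicle $j$ emits a number $v_j(t)$. At time $t+1$, vehicle $i$ has received
\begin{equation}\label{eq:radio}
r_i(t)=\sum_{j\ne i}w_{ij}(t)\,v_j(t)+\sigma z_i(t)\,,\qquad |v_j(t)|\le1\,,
\end{equation}
where the $z_i(t)$ are standard Gaussian variables.

\head{Assumption 1 [radio channel]:} \emph{There are constants $\alpha>1$, $\sigma>0$, $0<w_-\le w_+$ independent of $N$, and deterministic numbers $\bar w_{ij}(t)$ with}
$$w_-|i-j|^{-\alpha/2}\le\bar w_{ij}(t)\le w_+|i-j|^{-\alpha/2}\,,$$
\emph{such that one of the following holds.}
\begin{itemize}
\item[(A)] \emph{(aligned phases) $w_{ij}(t)=\bar w_{ij}(t)$.}
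\item[(F)] \emph{(fading) $w_{ij}(t)=\bar w_{ij}(t)\,\xi_{ij}(t)$ with standard Gaussian $\xi_{ij}(t)$. Vehicle $i$ learns the coefficients $w_{ij}(t)$, $j\ne i$, together with $r_i(t)$.}
\end{itemize}

A \emph{controller} chooses $v_i(t)$, and an integrable input $u_i$ on $[t,t+1)$, as arbitrary measurable functions of the data that vehicle $i$ has collected up to time $t$. These functions may depend on $i$, $N$, $t$ and on a random seed common to all vehicles. The seed and all the variables $\zeta_i(t)$, $z_i(t)$, $\xi_{ij}(t)$ are mutually independent.

For the negative results we grant more. An \emph{extended controller} with range $\rho\ge1$, an integer independent of $N$, may also act on the leader. Moreover, vehicle $i$ reads $e_j(t)$ and $\dot e_j(t)$ exactly at integer times for $|j-i|<\rho$, and it obtains at time $t+1$ all the data held at time $t$ by the vehicles $j$ with $|j-i|\le\rho$. Every controller is in particular an extended controller, since sensor errors can be simulated from the seed.

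Let us comment on these features.
\newline - The exponent $\alpha$ describes the decay of received power. It equals $2$ in free space, and $4$ at long range in the two-ray model of propagation over flat ground \cite{TV}. We measure distance by the nominal separation $|i-j|$ and neglect the time of flight.
\newline - Case (A) assumes that signals from different vehicles add coherently. Case (F) is a real-valued Rayleigh fading model, in which transmitters cannot align their phases.
\newline - Following the robustness requirement of \cite{FS1}, our design does not match or cancel channel gains. The $\bar w_{ij}(t)$ may be unknown and may vary with time.

\section{Summary of results}\label{sec:results}

Table~1 places our results next to the known ones; all proofs are in the appendix. Both channels are governed by a single parameter,
\begin{equation}\label{eq:mu}
\mu=\begin{cases}\alpha-3&\text{in case (A)},\\ \alpha-2&\text{in case (F)},\end{cases}
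\qquad\quad\bar\mu=\min\{1,\max\{0,\mu\}\}\,.
\end{equation}
The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\alpha,\sigma,w_\pm,\bar\zeta,\rho$ and on a tolerance $\varepsilon$, but never on $N$ or on the particular gains $\bar w_{ij}(t)$.

\begin{table}[ht]
\caption{Growth of the worst-case spacing error: known results and \emph{results of the present paper}.}
\medskip
\centering
\begin{tabular}{|p{30mm}|p{68mm}|p{44mm}|}
\hline
\cite{SPH} & identical linear predecessor following & exponential in $N$\\
\cite{FS2} & identical sampled controllers, local links & at least $cN$\\
\hline
\emph{Theorem 3} & \emph{(A) $1<\alpha<7/2$; \ (F) $1<\alpha<5/2$} & \emph{bounded}\\
\emph{Theorems 2, 3} & \emph{(A) $\alpha=7/2$; \ (F) $\alpha=5/2$} & $c\sqrt{\log N}\le\Gamma_N\le N^{o(1)}$\\
\emph{Theorems 2, 3} & \emph{(A) $7/2<\alpha<4$} & $N^{2\alpha-7+o(1)}$\\
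\emph{Theorems 2, 3} & \emph{(F) $5/2<\alpha<3$} & $N^{2\alpha-5+o(1)}$\\
\emph{Theorems 2, 3} & \emph{(A) $\alpha\ge4$; \ (F) $\alpha\ge3$} & $N^{1+o(1)}$\\
\hline
\end{tabular}
\end{table}

\head{Theorem 1:} \emph{Consider the chain \eqref{eq:model},\eqref{eq:radio} under Assumption 1. Mean-square string stability (Def.~1) is achievable if and only if $\mu<1/2$, that is, $\alpha<7/2$ in case (A) and $\alpha<5/2$ in case (F). For $\mu\ge1/2$,}
$$\lim_{N\to\infty}\frac{\log\Gamma_N}{\log N}=\min\{2\mu-1,\,1\}\,.$$
\emph{The same holds if extended controllers are allowed.}
\medskip

An informal count explains the numbers. Suppose that $n$ consecutive vehicles send the same bit to $n$ others, at a distance of order $n$. In case (A) each receiver gets an amplitude of order $n^{1-\alpha/2}$, so together they collect an energy $n^{3-\alpha}$ per slot. In case (F) powers add instead of amplitudes, which gives $n^{2-\alpha}$. For $0<\mu<1$, the bit thus needs about $n^\mu$ slots, if the receivers can pool their observations. Meanwhile the disturbances can move the two groups apart by $n^{2\mu}$, and this displacement is shared among $n$ gaps. The proofs must show that no relaying or coding does better, and that the pooling and the control can be organized at all scales at once.

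We start with the negative side. For a uniform random sign $\theta$ and data $\mathcal A$, let $J[\mathcal A]=\E\big(\E[\theta\,|\,\mathcal A]^2\big)$. Then $1-J[\mathcal A]$ is the least mean-square error in estimating $\theta$ from $\mathcal A$. We use the following variant of the strong data-processing inequalities in \cite{PW,OP}, where $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\head{Lemma 1:} \emph{Let $Y$ be conditionally independent of $(\theta,\mathcal A)$ given $V$, with conditional law $P_v$ given $V=v$. If $\min\{1,\,2\sup_{v,v'}H^2(P_v,P_{v'})\}\le\eta\le1$, then}
$$J[\mathcal A,Y]\le(1-\eta)\,J[\mathcal A]+\eta\,J[\mathcal A,V]\,.$$

Applying this receiver by receiver would lose the geometry, since each receiver hears the whole chain. We instead split the receiver noise among dyadic ranges of distance, and apply the lemma to each range for all receivers jointly. This yields a speed limit, expressed through
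$$T_\mu(n)=n^\mu\ \ (\mu<1)\,,\qquad T_1(n)=n/\log n\,,\qquad T_\mu(n)=n\ \ (\mu>1)\,.$$

\head{Proposition 1:} \emph{Let Assumption 1 hold with $\mu\ge1/2$, and take any extended controller. Let $\theta$ be a uniform sign, independent of all other randomness, which selects one of two admissible disturbances. Suppose that these agree before the integer time $t_0$, and have the same differences $d_{i-1}-d_i$ for all $i$ outside a set $\Sigma$ of one or two indices. Let $\mathcal F_{n,t}$ consist of the seed and the data at time $t$ of all vehicles at distance at least $n$ from $\Sigma$. Then for all integers $n\ge2$ and $s\ge0$,}
$$J[\mathcal F_{n,t_0+s}]\le C\,s/T_\mu(n)\,.$$

For $\mu>1/2$, one disturbance at the scale of the whole chain now rules out string stability. At $\mu=1/2$ each scale only forces a constant error, and we add up the effects of all scales.

\head{Theorem 2:} \emph{Let Assumption 1 hold with $\mu\ge1/2$. For all large $N$ and every extended controller, there exist an admissible disturbance with $d_0=0$ and a time $T$ such that}
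$$\Big(\frac1N\sum_{i=1}^N\E\,e_i(T)^2\Big)^{1/2}\ \ge\ \begin{cases}c\,\sqrt{\log N}&\text{if }\mu=1/2\,,\\ c\;T_\mu(N)^2/N&\text{if }\mu>1/2\,.\end{cases}$$

On the positive side, the vehicles need sums of local measurements over long stretches of the chain. The channel can deliver such sums in all parts of the chain simultaneously, and almost as fast as Proposition 1 allows for a single bit.

\head{Proposition 2:} \emph{Let Assumption 1 hold and let $\varepsilon>0$. Partition $\{1,\dots,N\}$ into intervals, called blocks, with lengths in $[n,2n)$ for an integer $n\ge1$. Let $\kappa\ge\log_2(2n)$ be an integer, and let every vehicle $i\ge1$ hold a word, i.e.~a residue modulo $2^\kappa$. There is a protocol on the channel \eqref{eq:radio}, with a fixed duration of at most $C\,n^{\bar\mu+\varepsilon}\kappa^C$ slots, which has the following property for all values of the words. For each block, with probability at least $1-2^{-\kappa}$, every vehicle of the block obtains the sum of the block's words up to its own, and the sum of all the block's words.}
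\medskip

It remains to turn finite words, which are sometimes wrong, into a control law that works for all time.

\head{Theorem 3:} \emph{Let Assumption 1 hold and let $\varepsilon>0$. For every $N$ there is a controller, with inputs constant on each slot and without prior knowledge of the $\bar w_{ij}(t)$, such that for every $1\le p<\infty$, every admissible disturbance and all $i,t$,}
$$\|e_i(t)\|_p\le\begin{cases}C_p&\text{if }\mu<1/2\,,\\ C_p\,N^{2\bar\mu-1+\varepsilon}&\text{if }\mu\ge1/2\,,\end{cases}\qquad\quad\|u_i(t)\|_p\le C_p\log(2+\log N)\,,$$
\emph{where $C_p$ is independent of $N$.}
\medskip

Theorem 1 follows directly from Theorems 2 and 3. The construction also says what is useful to send. Each vehicle removes from its measured gap the part caused by the control inputs. It then extrapolates the remainder at two consecutive time scales, and the channel carries block sums of the \emph{difference} between these two extrapolations. This difference is bounded although the positions drift, so it fits in a short word. A decoding error only has a bounded effect for a bounded time. Slower scales use longer blocks and more reliable words, in the spirit of anytime coding \cite{SM}.

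\section{Conclusion}\label{sec:conclusion}

We have characterized when a shared Gaussian radio channel can replace absolute velocity in a sampled vehicle chain, for the mean-square criterion of Definition 1. The answer depends only on the path-loss exponent and on the type of channel. For both types, the free-space exponent $\alpha=2$ allows string stability at constant spacing, at any fixed signal-to-noise ratio. The ground-reflection exponent $\alpha=4$ forces errors of order at least $N/\log^2N$, whatever the code and the controller.

The positive result establishes feasibility, and we have not tried to make its constants practical. It uses synchronized vehicles which know their index and the chain length, a common seed, a memory that grows with time, and radio transmission in both directions. It bounds all moments of each spacing error, but gives no almost sure bound. We do not know whether identical controllers, a purely unidirectional radio, or inputs bounded independently of $N$ would lead to the same thresholds. The exact order of $\Gamma_N$ at the critical exponent also remains open. Finally, the model applies as long as a radio signal crosses the chain within one sampling period.

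\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $X_i$ and $D_i$ denote the double integrals from time $0$ of $u_i$ and $d_i$. Thus $x_i=X_i+D_i$, and vehicle $i$ knows $X_i$.

\head{Proof of Lemma 1:} Work conditionally on $\mathcal A$, and put
$$f(V)=\E[\theta|\mathcal A,V]-\E[\theta|\mathcal A]\,,\qquad g(Y)=\E[\theta|\mathcal A,Y]-\E[\theta|\mathcal A]\,.$$
Then $f$ is centered, and $g=\E[f|Y]$ by conditional independence, so $\E g^2\le\E f^2$. Let $H^2$ be the supremum in the statement and write $P_vg=\int g\,dP_v$. Factoring $dP_v-dP_{v'}$ as a difference of squares, the Cauchy--Schwarz inequality gives
$$(P_vg-P_{v'}g)^2\le2H^2\,(P_vg^2+P_{v'}g^2)\,.$$
Averaging over two independent copies of $V$ yields $\operatorname{Var}(P_Vg)\le2H^2\,\E g^2$. Therefore
$$\E g^2=\E[f(V)\,P_Vg]\le(\E f^2)^{1/2}\,(2H^2\,\E g^2)^{1/2}\,,$$
and so $\E g^2\le\eta\,\E f^2$. After averaging over $\mathcal A$, this reads $J[\mathcal A,Y]-J[\mathcal A]\le\eta\,(J[\mathcal A,V]-J[\mathcal A])$. \eop

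\head{Proof of Proposition 1:} Let $\dist(i)$ be the distance from $i$ to $\Sigma$; it takes each value at most four times. Let $O_n=\{i:\dist(i)\ge n\}$. Put $\Phi(n,t)=J[\mathcal F_{n,t}]$ for $n\ge1$, and $\Phi(n,t)=1$ for $n\le0$. We construct a random integer $L\ge\rho$, whose law does not depend on $n,t,N$, such that
\begin{equation}\label{eq:step}
\Phi(n,t+1)\le\E\,\Phi(n-L,t)\,,\qquad\Prob(L\ge y)\le Cy^{-\mu}\quad(y\ge1)\,.
\end{equation}
The first inequality is trivial for $n\le\rho$, so let $n>\rho$ and $\mathcal A=\mathcal F_{n-\rho,t}$.

\emph{Local data.} What the vehicles of $O_n$ obtain through local links at time $t+1$ is contained in $\mathcal A$. The gaps $e_j$ which they read have $j\notin\Sigma$ and $j-1,j\in O_{n-\rho}$. These readings are determined by $d_{j-1}-d_j$, which does not depend on $\theta$, and by $u_{j-1},u_j$ on $[0,t+1)$. They are thus functions of $\mathcal A$, as are the symbols $v_j(t)$ for $j\in O_{n-\rho}$.

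\emph{Distant transmitters.} The remaining vehicles are partitioned into the layers
$$S_k=\{j:\ n-\rho-2^{k+1}<\dist(j)\le n-\rho-2^k\}\,,\qquad k\ge0\,.$$
Finitely many layers are nonempty, and $|S_k|\le4\cdot2^k$. For $i\in O_n$ put $y_i=\dist(i)-n+1\ge1$, so that $|i-j|\ge y_i+2^k$ for $j\in S_k$. The numbers
$$\sigma_{ik}^2=\tfrac17\,\sigma^2\min\{y_i/2^k,\ 2^k/y_i\}^{1/2}$$
satisfy $\sum_k\sigma_{ik}^2\le\sigma^2$, because $2/(1-2^{-1/2})<7$. We may therefore realize $\sigma z_i(t)$ as a sum of independent centered Gaussians $z_{ik}$ with variances $\sigma_{ik}^2$, plus an independent Gaussian remainder. Omitting the argument $t$, define
$$V_k=(v_j)_{j\in S_k}\,,\qquad Y_k=\Big(\ \sum_{j\in S_k}w_{ij}v_j+z_{ik}\,,\ \ (w_{ij})_{j\in S_k}\Big)_{i\in O_n}.$$
Then $\mathcal F_{n,t+1}$ is determined by $\mathcal A$, the $Y_k$, the noise remainders, and the $w_{ij}$ with $j\in O_{n-\rho}$. The last two families are independent of $(\theta,\mathcal A,Y_0,Y_1,\dots)$. Hence
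\begin{equation}\label{eq:split}
\Phi(n,t+1)\le J[\mathcal A,Y_0,Y_1,\dots]\,.
\end{equation}

\emph{Strength of a layer.} Fix two inputs $v,v'\in[-1,1]^{S_k}$ and put $\Delta_i=\sum_{j\in S_k}w_{ij}(v_j-v'_j)$. Then $\E\Delta_i^2$ is at most $C\,4^k(y_i+2^k)^{-\alpha}$ in case (A), and at most $C\,2^k(y_i+2^k)^{-\alpha}$ in case (F). Given the gains, the two laws of $Y_k$ are Gaussian, with $H^2=2-2\exp(-\sum_i\Delta_i^2/8\sigma_{ik}^2)$. Averaging over the gains, we get in both cases
$$H^2\le\sum_{i\in O_n}\frac{\E\Delta_i^2}{4\sigma_{ik}^2}\le C\,2^{k(\alpha-\mu-1)}\sum_{y\ge1}\frac{\max\{y/2^k,\,2^k/y\}^{1/2}}{(y+2^k)^{\alpha}}\le C\,2^{-k\mu}\,.$$
Indeed, the ranges $y\le2^k$ and $y>2^k$ each contribute at most $C2^{k(1-\alpha)}$ to the last sum, since $\alpha>3/2$.

\emph{Recursion.} Each $Y_k$ is a function of $V_k$ and of its own independent randomness. We can thus apply Lemma 1 successively to $Y_0,Y_1,\dots$ in \eqref{eq:split}, with $\eta_k=\min\{1,C2^{-k\mu}\}$. This bounds $\Phi(n,t+1)$ by the average of $J[\mathcal A,(V_k)_{k\in\mathcal S}]$ over a random set $\mathcal S$ which contains each $k\ge0$ independently with probability $\eta_k$. The set $\mathcal S$ is almost surely finite. Put $L=\rho+2^{1+\max\mathcal S}$, with $L=\rho$ if $\mathcal S$ is empty. The data $\mathcal A$ and $(V_k)_{k\in\mathcal S}$ are held at time $t$ by the vehicles of $O_{n-L}$, and $\Prob(L\ge\rho+y)\le\sum_{2^{k+1}\ge y}\eta_k\le Cy^{-\mu}$ for $y\ge1$. This proves \eqref{eq:step}.

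At time $t_0$ all data are independent of $\theta$, so $\Phi(n,t_0)=0$ for $n\ge1$. Iterating \eqref{eq:step} with independent copies of $L$, and using Markov's inequality, we obtain
$$\Phi(n,t_0+s)\le\Prob(L_1+\dots+L_s\ge n)\le\frac sn\,\E\min\{L,n\}\le\frac{Cs}{n}\sum_{y=1}^ny^{-\mu}\le\frac{Cs}{T_\mu(n)}\,.$$
This is the claim. \eop

\head{Proof of Theorem 2:} Let $K=\lfloor\log_4N\rfloor$. We choose a set of scales $k$ and integer durations $s_k$ as follows.
\newline $\bullet$ If $\mu=1/2$, take all $k_0\le k\le K$, with $s_k=2^{k-k_0}$ and $k_0\ge2$ a large constant.
\newline $\bullet$ If $\mu>1/2$, take only $k=K$, with $s_K=\lfloor c_0T_\mu(4^K)\rfloor$ and $c_0$ a small constant.
\newline The constants are fixed such that the bound of Proposition 1 is at most $1/2$ for $n=4^k/8$ and $s=s_k$. Put $T=s_K$.

A block of scale $k$ is an interval $I=(a,b]\subset(0,N]$ with $a$ a multiple of $4^k$ and $b=a+4^k$. Give every block an independent uniform sign $\theta_I$. Set $d_i(t)=\theta_I$ for
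$$a+\tfrac14 4^k<i\le a+\tfrac34 4^k\,,\qquad T-s_k\le t<T-s_k/2\,,$$
and $d_i(t)=0$ elsewhere. Different scales use disjoint time windows, so $d$ is admissible for all values of the signs, and $d_0=0$.

Fix a block $I$ of scale $k$, with midpoint $m$, and consider at time $T$
$$h_I=\sum_{a<i\le m}e_i-\sum_{m<i\le b}e_i=x_a+x_b-2x_m\,.$$
Condition on all signs other than $\theta_I$. Then
$$h_I=-\tfrac34s_k^2\,\theta_I+(X_a+X_b-2X_m)(T)+\text{constant}\,.$$
The sign $\theta_I$ enters $d_{i-1}-d_i$ only at the two indices $a+\frac144^k+1$ and $a+\frac344^k+1$. The vehicles $a,m,b$ are at distance at least $4^k/4-1\ge4^k/8$ from both. By Proposition 1 with $t_0=T-s_k$, no function of their data estimates $\theta_I$ with mean-square error below $1/2$. Hence $\E h_I^2\ge\frac9{32}s_k^4$.

The $h_I$ are the inner products of $e(T)$ with mutually orthogonal Haar vectors of squared norms $|I|$. There are at least $N/(2\cdot4^k)$ blocks of scale $k$, so Bessel's inequality gives
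$$\frac1N\sum_i\E\,e_i(T)^2\ge\frac1N\sum_I\frac{\E h_I^2}{|I|}\ge\frac9{64}\sum_k\frac{s_k^4}{16^k}\,.$$
For large $N$, the right hand side is at least $c\log N$ if $\mu=1/2$, and at least $c\,T_\mu(N)^4/N^2$ if $\mu>1/2$. The expectation includes the signs, so some fixed choice of signs satisfies the same bound. \eop

The proof of Proposition 2 rests on one transmission step between groups of vehicles. Probabilities are conditional on everything that happened before the step considered. The seed supplies independent uniform signs; each is used in one slot only, and we do not condition on it before then.

\head{Lemma 2:} \emph{Partition $\{1,\dots,N\}$ into intervals, called groups, with lengths in $[g,2g)$, and assume $\mu<1$ or $g=1$. Consider disjoint pairs $(S,G)$ of groups, such that $|i-j|\le R$ for $i\in G$, $j\in S$, where $R\ge g$. Each vehicle $j$ of a sending group $S$ holds a sign $b_j$. In at most $C(R/g)^\alpha g^{\bar\mu}$ slots, each vehicle $i$ of a receiving group can compute an integer $y_i$ with the following property. If all vehicles of $S$ hold the same sign $b$, then whatever the other vehicles hold,}
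$$\Prob\Big(0<b\sum_{i\in G}y_i\le(2R)^C\Big)\ge\tfrac34\,.$$

\head{Proof of Lemma 2:} In each slot, each sending group $S$ takes a new sign $\chi_S$ from the seed, and $j\in S$ emits $\chi_Sb_j$. All other vehicles are silent. Vehicle $i\in G$ forms $U_i=\chi_Sr_i$ in case (A), and $U_i=\chi_Sr_i\operatorname{sign}(\sum_{j\in S}w_{ij})$ in case (F). We claim that $U=b\sum_{i\in G}U_i$ satisfies
\begin{equation}\label{eq:meanvar}
\Lambda:=c\,g^{(\alpha-\mu+1)/2}R^{-\alpha/2}\le\E U\le4w_+g^2\,,\qquad\operatorname{Var}U\le Cg\,(1+g^{-\mu})\,.
\end{equation}

In case (A), $\E U=\sum_{i\in G,\,j\in S}\bar w_{ij}$, which gives the bounds on the mean. The noise contributes at most $2g\sigma^2$ to the variance. Another sending group $S'$ contributes to $U$ the term $b\chi_S\chi_{S'}\sum_{i\in G,\,j\in S'}\bar w_{ij}b_j$, and these terms are centered and uncorrelated. If $S'$ is the $l$-th group on either side of $G$, its term has modulus at most $Cg^{2-\alpha/2}l^{-\alpha/2}$. For $l\ge2$ this holds because the distance is at least $(l-1)g$. For $l=1$ it follows from $\sum_{s\le4g}s^{1-\alpha/2}\le Cg^{2-\alpha/2}$, valid as $\alpha<4$ or $g=1$. Since $\alpha>1$, the squares sum to at most $Cg^{4-\alpha}=Cg^{1-\mu}$.

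In case (F), condition on the signs $\chi$. The $U_i$ are then independent, with $\E U_i^2\le\sigma^2+\sum_j\bar w_{ij}^2\le C$. Their means are given by
$$\E[bU_i]=\E\Big|\sum_{j\in S}w_{ij}\Big|=\Big(\frac2\pi\sum_{j\in S}\bar w_{ij}^2\Big)^{1/2}$$
and do not depend on the $\chi$. This proves \eqref{eq:meanvar}.

Different slots are independent, and $\operatorname{Var}U/\Lambda^2\le C(R/g)^\alpha(g^\mu+1)$. Let $\bar U_i$ be the average of $U_i$ over $C(R/g)^\alpha g^{\bar\mu}$ slots. By Chebyshev's inequality, $b\sum_i\bar U_i$ lies in $[\Lambda/2,\,4w_+g^2+\Lambda/2]$ with probability at least $3/4$. Take for $y_i$ an integer nearest to $8g\bar U_i/\Lambda$. Rounding changes the sum by at most $g$, so on that event $3g\le b\sum_iy_i\le(2R)^C$. \eop

\head{Proof of Proposition 2:} Call one execution of Lemma 2 a \emph{vote}. Each vote succeeds with conditional probability at least $3/4$. By comparison with a binomial variable and Hoeffding's inequality, a strict majority of $\nu$ successive votes succeeds, except with probability at most $e^{-\nu/8}$.

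\emph{Neighbors.} Take $g=R=1$ and $C\kappa$ votes per bit. Disjoint pairs of adjacent vehicles can then transfer a word simultaneously in $C\kappa^2$ slots, with error probability at most $2^{-3\kappa}$ per pair. If $\mu\ge1$, we pass the running sum down each block and the total back up. This takes at most $4n\le2^{\kappa+1}$ transfers, and proves the proposition in that case.

\emph{Recursion.} Let now $\mu<1$. We show by induction on $q\ge0$ that, for all integers $m\ge1$, $n\le m^q$ and $\kappa\ge\log_2(2n)$, the task can be done with the stated reliability in at most
\begin{equation}\label{eq:duration}
C_q\,\kappa^{3q}\,m^{\alpha+1}\,n^{\bar\mu}
\end{equation}
slots. Taking $q\ge(\alpha+1)/\varepsilon$ and $m=\lceil n^{1/q}\rceil$ then concludes the proof.

For $q=0$ the blocks are single vehicles, and there is nothing to do. For $q\ge1$, put $g=\lceil n/m\rceil\le m^{q-1}$ and cut each block into groups with lengths in $[g,2g)$. A block contains fewer than $\min\{2m,2^\kappa\}$ groups. An \emph{inner call} is a run of the protocol of depth $q-1$ on the partition into groups, with word length $\kappa'=A\kappa$, where $A$ is a large integer constant.

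A first inner call, reduced modulo $2^\kappa$, gives each vehicle its partial sum within its group and the total of its group. The groups of each block then perform the parallel scan of \cite{HS}. In successive rounds $s=1,2,4,\dots,2^{\kappa-1}$, group number $l$ sends its current word to group number $l+s$, if there is one, which adds it to its own. Starting from the group totals, this gives each group the sum over itself and all earlier groups. The mirror procedure gives the sum over itself and all later groups. Each vehicle obtains the two required outputs from these by addition and subtraction.

In each of the $2\kappa$ rounds, the $\kappa$ bits of a word are sent with $A\kappa$ votes each. One vote is organized as follows. For $l=1,\dots,2m$ in turn, the $l$-th groups of all blocks send to their destinations by Lemma 2, with $R=2n\le2mg$. Each group receives in at most one of these turns. After the last turn, a \emph{single} inner call computes $\sum_{i\in G}y_i$ modulo $2^{\kappa'}$ in all groups $G$ at once. For $A$ large we have $(2R)^C<2^{\kappa'-1}$, so the representative of least modulus has the correct sign whenever the vote has succeeded. Each vehicle decides each bit by majority.

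There are $2A\kappa^3$ votes. Each costs at most $Cm^{\alpha+1}n^{\bar\mu}$ slots plus one inner call, which gives \eqref{eq:duration}. The first error in a given block must be either a failed inner call in one of its groups, or a failed majority for a bit on which the whole sending group agrees. The probability of such an error is at most
$$2^\kappa\Big((1+2A\kappa^3)\,2^{-A\kappa}+2\kappa^2e^{-A\kappa/8}\Big)\,,$$
which is at most $2^{-\kappa}$ for all $\kappa\ge1$ if $A$ is large. Errors in other blocks do not affect this bound, since Lemma 2 and the induction hypothesis hold whatever the other vehicles hold. \eop

\head{Proof of Theorem 3:} Choose $0<\lambda<\lambda'<3$ with $\lambda'\bar\mu<1$. If $\mu<1/2$, take $\lambda>2$. Otherwise $\lambda<2$, and we take it so close to $1/\bar\mu$ that $2/\lambda\le2\bar\mu+\varepsilon$. We will use Proposition 2 with a tolerance $\varepsilon'>0$ such that $\lambda'(\bar\mu+\varepsilon')<1$.

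\medskip
\emph{Interpolation in space.} Put $\ell_0=1$. For $k\ge1$ let $\ell_k=\lceil2^y\rceil$, where $y$ is the smallest of the numbers $(\lambda'/\lambda)^j$, $j=0,1,\dots$, which is at least $\lambda k$. The sequence is nondecreasing, with
\begin{equation}\label{eq:ell}
2^{\lambda k}\le\ell_k\le4\cdot2^{\lambda'k}\,,
\end{equation}
and it takes at most $C\log(2+\log N)$ distinct values in $[1,N]$. Let $K$ be the first index with $\ell_K>N$.

For $k<K$, cut $(0,N]$ into blocks $(i_-,i_+]$ of length $\ell_k$, merging the remainder into the last block. For $f=(f_0,\dots,f_N)$, let $P_kf$ be the linear interpolation of $f$ between the block endpoints; thus $P_0=I$. For $k\ge K$, take the single block $(0,N]$ and put $(P_kf)_i=f_0$. At every level $k$, the blocks are shorter than $2\ell_k$.

\medskip
\emph{Extrapolation in time.} Put $\tau_k=2^k\tau$, with an integer constant $\tau\ge2$ fixed below. Let $B$ be the quadratic B-spline supported on $[0,3]$, see \cite{dB}. It is nonnegative and $C^1$, with $B''$ constant between integers, and
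$$\sum_nB(t-n)=1\,,\qquad\sum_n(n+\tfrac32)B(t-n)=t\,,\qquad B(t/2)=\tfrac14\sum_{j=0}^3\tbinom3jB(t-j)\,.$$
For a signal $f$ defined at least at integer times, set
$$a_{k,n}(f)=\tfrac72f\big((n-1)\tau_k\big)-\tfrac52f\big((n-2)\tau_k\big)\,,\qquad Q_kf(t)=\sum_na_{k,n}(f)\,B(t/\tau_k-n)\,.$$
Then $Q_k$ reproduces affine functions, and $Q_kf(t)$ only uses samples in $[t-5\tau_k,t]$. The two-scale relation gives
$$(Q_k-Q_{k+1})f(t)=\sum_nb_{k,n}(f)\,B(t/\tau_k-n)\,,\qquad b_{k,n}=a_{k,n}-\tfrac14\!\!\sum_{m:\ 0\le n-2m\le3}\!\!\tbinom3{n-2m}\,a_{k+1,m}\,.$$
The functional $b_{k,n}$ combines at most seven samples in $[(n-7)\tau_k,(n-1)\tau_k]$ with bounded coefficients, and it vanishes on affine functions. Since $|\ddot D_i|\le1$, subtracting a tangent line from $D_i$ shows that
\begin{equation}\label{eq:taylor}
|D_i-Q_kD_i|\le C\tau_k^2\,,\qquad|(Q_kD_i)''|\le C\,,\qquad|b_{k,n}(D_i)|\le C\tau_k^2\,.
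\end{equation}
If $f$ vanishes for $t\le0$, then $b_{k,n}(f)=0$ for $n\le1$, and $Q_kf(t)=0$ for $t\le2\tau_k$.

\medskip
\emph{Messages.} At integer times put $Z_i=\zeta_1+\dots+\zeta_i$ and $F_i=D_i-Z_i$, with $Z_0=0$ and $\zeta_j(t)=0$ for $t\le0$. Then
\begin{equation}\label{eq:increments}
F_j-F_{j-1}=X_{j-1}-(X_j+e_j+\zeta_j)\,.
\end{equation}
Vehicle $j-1$ knows the first term, and vehicle $j$ knows the bracket. For each $k\ge1$ and $n\ge2$, vehicle $i$ uses the period $[(n-1)\tau_k,n\tau_k)$ to estimate
$$y_{k,n,i}=\big((I-P_k)\,b_{k,n}(F)\big)_i\,.$$
For $i$ in the block $(i_-,i_+]$, write $s_i=b_{k,n}(F_i-F_{i_-})$. Then $y_{k,n,i}=s_i-\frac{i-i_-}{i_+-i_-}s_{i_+}$ if $k<K$, and $y_{k,n,i}=s_i$ if $k\ge K$. By \eqref{eq:taylor} and the bound on the sensor errors, $|s_i|\le M_k:=C(\tau_k^2+\ell_k)$.

Take the quantization step $\delta_k=2^{-k}/\ell_k$ and the word length $\kappa_k=A'k^2\lceil\log_2\tau\rceil$, with $A'$ a large integer independent of $\tau$. Vehicle $j$ rounds $b_{k,n}(X_j)/\delta_k$ and $b_{k,n}(X_j+e_j+\zeta_j)/\delta_k$ to nearest integers. It passes the first one, modulo $2^{\kappa_k}$, to vehicle $j+1$. This uses the neighbor transfer from the proof of Proposition 2, first for odd and then for even $j$; vehicle $1$ needs no message since $X_0=0$. Each vehicle subtracts its second integer from the received one, and Proposition 2 is applied to these words on the blocks of level $k$.

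By \eqref{eq:increments}, the integer partial sums differ from $s_i/\delta_k$ by at most $2\ell_k$. For $A'$ large they have modulus below $2^{\kappa_k-1}$. They are thus recovered from their residues, however large the $X_j$ and $e_j$ may be. From them, vehicle $i$ forms its estimate $\hat y_{k,n,i}$, which it clips to $[-2M_k,2M_k]$. The error is always at most $4M_k$. It is at most $4\cdot2^{-k}$, except with probability at most $(2\ell_k+1)2^{-\kappa_k}\le2^{-k^2}$. Hence
\begin{equation}\label{eq:esterr}
\|\hat y_{k,n,i}-y_{k,n,i}\|_p\le4\cdot2^{-k}+4M_k2^{-k^2/p}\,,
\end{equation}
and by \eqref{eq:ell} the right hand side is summable over $k$, for every $p$.

\medskip
\emph{Sharing the channel.} Since $\sum_{k\ge1}(k+1)^{-2}<1$, Kraft's inequality gives a binary prefix code with word lengths $\lceil2\log_2(k+1)\rceil$. Give level $k$ the slots whose binary expansion, read from the least significant digit, starts with the $k$-th codeword. Different levels then never transmit together, and level $k$ owns at least $\lfloor2^k\tau/(2(k+1)^2)\rfloor$ slots in each of its periods. It needs at most
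$$C\ell_k^{\bar\mu+\varepsilon'}\kappa_k^C\le C\,2^{\lambda'(\bar\mu+\varepsilon')k}\,(k^2\log\tau)^C$$
slots, with $C$ independent of $\tau$. As $\lambda'(\bar\mu+\varepsilon')<1$, one large constant $\tau$ makes this fit for all $k$ and $N$.

\medskip
\emph{Control law.} Vehicle $i\ge1$ applies $u_i=\ddot X_i$, where
\begin{equation}\label{eq:law}
X_i(t)=-\sum_{k\ge1}\sum_{n\ge2}\hat y_{k,n,i}\,B(t/\tau_k-n)\,.
\end{equation}
The sum is finite on bounded time intervals. The term $(k,n)$ starts with zero value and zero slope at time $n\tau_k$, when its coefficient is available. So \eqref{eq:law} defines a causal controller, with $u_i$ constant on each slot.

Let $\mathcal E$ be the contribution of the errors $\hat y-y$ to \eqref{eq:law}, with $\mathcal E_0=0$. At most three terms per level are active at any time, so \eqref{eq:esterr} gives $\|\mathcal E_i(t)\|_p+\|\ddot{\mathcal E}_i(t)\|_p\le C_p$. Summation by parts, using $P_0=I$ and $P_k=P_K$ for $k\ge K$, yields
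\begin{equation}\label{eq:X}
X-\mathcal E=-\sum_{k\ge1}(I-P_k)(Q_k-Q_{k+1})F=-\sum_{k=1}^K(P_{k-1}-P_k)\,Q_k(D-Z)\,.
\end{equation}
Adding $D=P_KD+\sum_{k=1}^K(P_{k-1}-P_k)D$, we obtain
\begin{equation}\label{eq:x}
x=P_KD+\sum_{k=1}^K(P_{k-1}-P_k)\big(D-Q_kD+Q_kZ\big)+\mathcal E\,.
\end{equation}

\medskip
\emph{Spacing errors.} A vector $P_Kf$ is constant along the chain and contributes nothing to $e$. For $j<K$, the increments of $P_jf$ on a block $(i_-,i_+]$ all equal $(f_{i_+}-f_{i_-})/(i_+-i_-)$. For $f=D-Q_kD$, this has modulus at most $C\tau_k^2/\ell_j$ by \eqref{eq:taylor}. For $f=Q_kZ$, it is an average of at least $\ell_j$ independent, centered and uniformly bounded variables $Q_k\zeta_l(t)$, so its $p$-norm is at most $C_p\ell_j^{-1/2}$ by Hoeffding's inequality. Thus \eqref{eq:x} and \eqref{eq:ell} give
$$\|e_i(t)\|_p\le C_p+C_p\sum_{k=1}^K\Big(\frac{4^k}{\ell_{k-1}}+\frac1{\sqrt{\ell_{k-1}}}\Big)\le C_p+C_p\sum_{k=1}^K2^{(2-\lambda)k}\,.$$
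For $\mu<1/2$ we have $\lambda>2$, and this is bounded independently of $N$. For $\mu\ge1/2$ we use $2^{\lambda(K-1)}\le\ell_{K-1}\le N$ to get the bound $C_pN^{2/\lambda-1}\le C_pN^{2\bar\mu-1+\varepsilon}$.

\medskip
\emph{Inputs.} Differentiate \eqref{eq:X} twice. By \eqref{eq:taylor}, each term containing $D$ is bounded by $C$, and $P_{k-1}\ne P_k$ for at most $C\log(2+\log N)$ values of $k$. The $k$-th term containing $Z$ combines at most $4\ell_k$ of the variables $(Q_k\zeta_l)''(t)$, with coefficients bounded by $2$. These variables are independent, centered and bounded by $C\tau_k^{-2}$. The term therefore has $p$-norm at most $C_p\ell_k^{1/2}\tau_k^{-2}$, which is summable since $\lambda'<4$. Together with the bound on $\ddot{\mathcal E}$, this gives the stated bound on $u_i$. \eop

\begin{thebibliography}{99}\small

\bibitem{dB} C.~de Boor, \emph{A Practical Guide to Splines}, Springer, 1978.

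\bibitem{CL} C.-F.~Chen and A.~Lucas, Finite speed of quantum scrambling with long range interactions, \emph{Phys.~Rev.~Lett.} 123, 250605, 2019.

\bibitem{ES} W.~Evans and L.~Schulman, Signal propagation and noisy circuits, \emph{IEEE Trans.~Inform.~Theory} 45, 1999.

\bibitem{FS1} A.~Farnam and A.~Sarlette, About string stability of a vehicle chain with unidirectional controller, arXiv:1810.12616, 2018.

\bibitem{FS2} A.~Farnam and A.~Sarlette, Towards a comprehensive impossibility result for string stability, arXiv:1804.04858; \emph{IEEE Trans.~Automat.~Control} 65, 2020.

\bibitem{HS} W.~D.~Hillis and G.~L.~Steele, Data parallel algorithms, \emph{Commun.~ACM} 29, 1986.

\bibitem{JS} T.~Janson and C.~Schindelhauer, Ad-hoc network unicast in time $O(\log\log n)$ using beamforming, arXiv:1405.0417, 2014.

\bibitem{KM} S.~Klinge and R.~H.~Middleton, Time headway requirements for string stability of homogeneous linear unidirectionally connected systems, \emph{IEEE Conf.~Decision and Control}, 2009.

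\bibitem{Lee} J.~Lee, Y.~Jang, H.~Kim, S.-L.~Kim and S.-W.~Ko, Over-the-air consensus for distributed vehicle platooning control, arXiv:2211.06225, 2022.

\bibitem{MB} R.~H.~Middleton and J.~H.~Braslavsky, String instability in classes of linear time invariant formation control with limited communication range, \emph{IEEE Trans.~Automat.~Control} 55, 2010.

\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, Strong data processing constant is achieved by binary inputs, arXiv:2010.01987, 2020.

\bibitem{OLT} A.~\"Ozg\"ur, O.~L\'ev\^eque and D.~Tse, Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks, \emph{IEEE Trans.~Inform.~Theory} 53, 2007.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, Strong data-processing inequalities for channels and Bayesian networks, in \emph{Convexity and Concentration}, Springer, 2017; arXiv:1508.06025.

\bibitem{SM} A.~Sahai and S.~Mitter, The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I, \emph{IEEE Trans.~Inform.~Theory} 52, 2006.

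\bibitem{SPH} P.~Seiler, A.~Pant and K.~Hedrick, Disturbance propagation in vehicle strings, \emph{IEEE Trans.~Automat.~Control} 49, 2004.

\bibitem{SH} D.~Swaroop and J.~K.~Hedrick, String stability of interconnected systems, \emph{IEEE Trans.~Automat.~Control} 41, 1996.

\bibitem{Tran} M.~C.~Tran, A.~Deshpande, A.~Y.~Guo, A.~Lucas and A.~V.~Gorshkov, Optimal state transfer and entanglement generation in power-law interacting systems, arXiv:2010.02930, 2020.

\bibitem{TV} D.~Tse and P.~Viswanath, \emph{Fundamentals of Wireless Communication}, Cambridge University Press, 2005.

\bibitem{VGPM} F.~J.~Vargas, M.~A.~Gordon, A.~A.~Peters and A.~I.~Maass, On stochastic string stability with applications to platooning over additive noise channels, arXiv:2403.05718, 2024.

\bibitem{XK} L.-L.~Xie and P.~R.~Kumar, A network information theory for wireless communication: scaling laws and optimal operation, \emph{IEEE Trans.~Inform.~Theory} 50, 2004.

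\bibitem{YDR} S.~K.~Yadlapalli, S.~Darbha and K.~R.~Rajagopal, Information flow and its relation to stability of the motion of vehicles in a rigid formation, \emph{IEEE Trans.~Automat.~Control} 51, 2006.

\end{thebibliography}

\end{document}
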